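# Mean-preserving robustification improves sample average approximation in stochastic linear programs

Claude

*Autonomous unpublished manuscript*

For smooth stochastic optimization problems, whether distributional robustness lowers the expected out-of-sample cost of sample average approximation (SAA) depends on features of the unknown distribution, such as its skewness and its tails. We show that two-stage linear programs with random right-hand side behave differently. Fix any density with two integrable derivatives and almost any first-stage cost vector. Then either SAA is exact with exponentially high probability, or it is strictly beaten, for all large sample sizes $N$, by optimization over a Wasserstein ball restricted to mean-preserving moves. At a radius of order $N^{-1/2}$ the gain has order $N^{-4/3}$, and we find its exact constant. No decision rule gains a larger order uniformly near the true density. The same order is attained by splitting each scenario into two.

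*Key words:* distributional robustness, sample average approximation, stochastic linear programming, martingale transport, second-order efficiency

## 1. Introduction

A decision $x\in X\subset\mathbb R^n$ is to be taken before a random vector $\xi\in\mathbb R^m$ with distribution $\mathbb P$ is observed. A risk-neutral decision maker would like to solve

$$\text{SP:}\quad \min_{x\in X}\ \bar c(x),\qquad \bar c(x)=\mathbb E_{\mathbb P}[c(x,\xi)],$$

but has only an independent sample $S=(\xi_1,\dots,\xi_N)$. Sample average approximation substitutes the empirical distribution $\mathbb P_0$ for $\mathbb P$. Its distributionally robust counterpart is

$$\text{DRO:}\quad \min_{x\in X}\ \sup_{\mathbb Q\in\mathcal P_\delta}\mathbb E_{\mathbb Q}[c(x,\xi)],\tag{1}$$

where $\mathcal P_\delta$ is a set of size $\delta$ around $\mathbb P_0$. Solutions of (1) are often observed to have lower *expected* cost than those of SAA. We ask whether $\mathcal P_\delta$ can be chosen so that this happens whatever the shape of $\mathbb P$.

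Anderson and Philpott (2022) study the question for unconstrained quadratic costs, using $\phi$-divergence, CVaR and Wasserstein sets. They find that a little robustness may help or hurt, according to the mechanism and to the skewness and tails of $\mathbb P$. For general smooth costs, the expansions of Gotoh et al. (2021a, 2021b) give a best gain of order $N^{-2}$, which sometimes calls for optimism in place of robustness. Lam (2021) shows that a broad class of modifications cannot improve on SAA to first order, and Lam and Wang (2026) investigate when first-order gains are possible.

Linear programs with recourse lie outside the smooth theory, because their costs have kinks. A sample point close to a kink contributes one of two very different gradients, depending on the side on which it happens to fall. An adversary who may move sample points, but must keep the mean of each point fixed, can profit only by spreading such points across the kink. This averages the two gradients and reduces the sampling error. Since means are preserved, it introduces very little bias.

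The statistical literature on quantiles is the nearest precedent. Azzalini (1981), Falk (1984) and Sheather and Marron (1990) show that kernel smoothing improves a sample quantile at second order. Kaplan and Sun (2017) and Fernandes et al. (2021) obtain corresponding results for quantile regression, in terms of the mean squared error of asymptotic approximations. The balance between a variance reduction linear in a bandwidth and a squared bias quartic in it comes from this literature. In stochastic programming, Anderson and Nguyen (2020) test kernel smoothing numerically, and Dentcheva and Lin (2022) study its effect on the optimal value. Wasserstein sets with a martingale constraint are studied by Li et al. (2022), who relate them to Tikhonov regularization.

We work with the actual expected cost of the solution to a constrained linear program. The usual linear approximation of a nonsmooth SAA solution has an error of order about $N^{-3/4}$ (Niemiro 1992). Its product with the leading term could contribute $N^{-5/4}$ to the expected cost, which is more than the effect we want to measure. We show that this product is much smaller in expectation.

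Our contributions are these.

1. We expand the value of martingale Wasserstein robustification for two-stage linear programs with random right-hand side. The leading term is always positive, and the regularity conditions hold for almost every first-stage cost vector (Theorem 1 and Proposition 1).
2. We obtain a similar expansion for splitting each scenario in two, valid also for general convex costs (Theorem 2).
3. We prove that the resulting order $N^{-4/3}$ is the largest that any decision rule can achieve locally uniformly (Theorem 3), and that $\chi^2$ robustification typically falls short of it (Proposition 4).

Section 2 sets out the model and the behaviour of SAA. Sections 3 and 4 treat the two mean-preserving mechanisms. Section 5 gives the upper limits on improvement, and Section 6 concludes. Proofs are collected in two appendices.

## 2. Improving SAA when the cost has kinks

Unless we say otherwise, the following assumptions are in force.

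**ASSUMPTION 1.** *$X$ is a polytope, and*

$$c(x,\xi)=\max_{1\le k\le J}\ell_k(x,\xi),\qquad \ell_k(x,\xi)=a_k^\top\xi+b_k^\top x+\beta_k.\tag{2}$$

By linear programming duality this covers every cost

$$c(x,\xi)=q^\top x+\min\{\tilde q^\top y:\ Wy=h_0+U\xi-Tx,\ y\ge0\}$$

that is finite on $X\times\mathbb R^m$. Some rows may be deterministic. A change in the first-stage cost $q$ adds the same vector to every $b_k$.

Write $\|h\|_j$ for the sum of the $L^1$ norms of $h$ and its weak derivatives up to order $j$.

**ASSUMPTION 2.** *$\mathbb P$ has a density $f$ with $\|f\|_2<\infty$.*

Normal, lognormal and Student distributions qualify, as do their finite mixtures. Only differences $c(x,\xi)-c(x',\xi)$ matter, and these are bounded, so no moments are required. If necessary, expected costs are understood after subtracting $c(0,\xi)$.

Let $x_0(S)$ and $x_\delta(S)$ solve SAA and DRO, with ties broken by any measurable rule. The *regret* of a rule $\hat x$ is $\operatorname{Reg}(\hat x)=\mathbb E_S[\bar c(\hat x(S))]-\min_X\bar c$. Following Anderson and Philpott (2022), the *value of the robust solution* is

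$$\operatorname{VRS}(\delta)=\operatorname{Reg}(x_0)-\operatorname{Reg}(x_\delta).$$

Constraints and deterministic kinks may hold the solution fixed in some directions. The next definition separates these from the directions in which sampling error matters. An *active set at $x$* is a set $\{k:\ell_k(x,\xi)=c(x,\xi)\}$ for some $\xi$.

**Definition.** SP is *regular, with free subspace $L\subset\mathbb R^n$*, if it has a solution $x^*$ with these properties.

(a) $X$ contains a neighbourhood of $x^*$ in $x^*+L$. For each active set $I$ at $x^*$ there is a linear map $T_I:L\to\mathbb R^m$ such that, for every $u\in L$, the number $b_k^\top u+a_k^\top T_Iu$ is the same for all $k\in I$.

(b) For some $\gamma>0$, the directional derivative satisfies $\bar c\,'(x^*;w)\ge\gamma|w|$ for all feasible directions $w\perp L$.

(c) The restriction of $\bar c$ to $x^*+L$ has a positive definite Hessian $H$ at $x^*$.

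Appendix 2 shows that (a) guarantees the existence of the Hessian. As with other nondegeneracy conditions in convex optimization (Drusvyatskiy and Lewis 2011), regularity is generic.

**PROPOSITION 1.** *Fix $f$, $X$ and the second-stage data. Then SP is regular for Lebesgue-almost every $q$.*

Our main statistical tool applies to any convex cost and does not use Assumptions 1 and 2. We write $\tilde O$ for a bound up to a power of $\log N$.

**LEMMA 1.** *Let $\varphi(z,\xi)$ be convex in $z$ on a convex subset of $\mathbb R^d$, and let $\Phi(z)=\mathbb E\varphi(z,\xi)$. Suppose that $\nabla\Phi(z^\circ)=0$, and that on a ball about $z^\circ$ in the interior of the domain, of radius between $N^{-1/2}\log N$ and $1$,*

- *the subgradients of $\varphi$ have norm at most $K_0$;*
- *$\nabla\Phi$ is $K_0$-Lipschitz, and $\Phi$ is strongly convex with modulus $1/K_0$.*

*Let $\hat z$ be a measurable minimizer of $\sum_i\varphi(z,\xi_i)$, and let $V^\circ=\operatorname{Cov}(\nabla\varphi(z^\circ,\xi))$. For large $N$ there is a statistic $\tilde z$, equal to $\hat z$ with probability at least $1-N^{-3}$, such that $|\tilde z-z^\circ|=O(\sqrt{\log N/N})$ always, and*

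$$\mathbb E\,\nabla\Phi(\tilde z)=\tilde O(N^{-3/4}),\qquad \mathbb E\,\nabla\Phi(\tilde z)\nabla\Phi(\tilde z)^\top=\frac{V^\circ}{N}+\tilde O(N^{-3/2}).\tag{3}$$

*All constants depend only on $d$ and $K_0$, so $\varphi$ and the distribution may vary with $N$.*

Let $g(x,\xi)$ be the gradient of $c$ along $L$, and put $V=\operatorname{Cov}(g(x^*,\xi))$.

**PROPOSITION 2.** *Suppose SP is regular. If $L=\{0\}$, then SAA, and each robustification analysed below with $\delta\to0$, returns $x^*$ except with exponentially small probability. Otherwise*

$$\operatorname{Reg}(x_0)=\frac{\operatorname{tr}(H^{-1}V)}{2N}+\tilde O(N^{-3/2}).\tag{4}$$

For SAA, the first case is the sharp-minimum phenomenon of Shapiro and Homem-de-Mello (2000). From now on our interest is in $L\ne\{0\}$.

## 3. Martingale Wasserstein robustness

Let $\mathcal P_\delta$ consist of the distributions of $\xi_i+\zeta$, where $i$ is uniform on $\{1,\dots,N\}$ and the displacement $\zeta$ satisfies

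$$\mathbb E[\zeta\mid i]=0,\qquad \mathbb E|\zeta|^2\le\delta^2.$$

Without the first condition this would be the ordinary Wasserstein ball of order two. For a probability vector $p$ on the pieces, put $\operatorname{Var}_p(a)=\sum_kp_k|a_k|^2-|\sum_kp_ka_k|^2$, and define

$$c_t(x,\xi)=\max_p\Big\{\sum_kp_k\ell_k(x,\xi)+\frac t2\operatorname{Var}_p(a)\Big\},\qquad t\ge0.\tag{5}$$

This function is jointly convex in $(x,t)$, and $c_0=c$. A general duality theorem for such sets is given by Li et al. (2022). Here the dual is explicit.

**PROPOSITION 3.** *For every $x$,*

$$\sup_{\mathbb Q\in\mathcal P_\delta}\mathbb E_{\mathbb Q}[c(x,\xi)]=\inf_{t>0}\Big\{\frac{\delta^2}{2t}+\frac1N\sum_{i=1}^Nc_t(x,\xi_i)\Big\}.\tag{6}$$

The function $c(x^*,\cdot)$ divides $\mathbb R^m$ into maximal polyhedral regions on which it is affine. A *facet* $F$ is an $(m-1)$-dimensional intersection of two regions, belonging to pieces $k$ and $l$, say. Let $\alpha_F=|a_k-a_l|$, let $d_F$ be the projection of $b_k-b_l$ on $L$, and let $f_F$ be the surface integral of $f$ over $F$. Appendix 2 establishes the first formula below. The other two are definitions.

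$$H=\sum_F\frac{f_F}{\alpha_F}d_Fd_F^\top,\qquad D=\frac16\sum_F\alpha_Ff_F\,d_Fd_F^\top,\qquad \kappa=\frac1{24}\sum_F\alpha_F^3f_F.\tag{7}$$

Since $H$ is positive definite, $\kappa>0$. Forming the last sum from the facets at nearby points of $x^*+L$ gives a differentiable function, whose gradient at $x^*$ we call $\nabla\kappa$. Set

$$A=\tfrac12\operatorname{tr}(H^{-1}D),\qquad B=\tfrac12\nabla\kappa^\top H^{-1}\nabla\kappa,\qquad \tau=\Big(\frac{\delta^2}{4\kappa}\Big)^{1/3}.$$

**THEOREM 1.** *Suppose SP is regular with $L\ne\{0\}$. Let $N\to\infty$ and $\delta\to0$, with $\delta\ge N^{-3/4+\varepsilon}$ for some $\varepsilon>0$. Then*

$$\operatorname{VRS}(\delta)=\frac{A\tau}{N}-B\tau^4+o\Big(\frac\tau N+\tau^4\Big).\tag{8}$$

*If $\alpha_{\min}$ and $\alpha_{\max}$ are the smallest and largest nonzero values of $|a_k-a_l|$, then*

$$0<\frac{\alpha_{\min}^2\dim L}{12}\le A\le\frac{\alpha_{\max}^2\dim L}{12}.$$

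*Expansion (8) still holds, with the same constants, if the true density is $f_N$ and $\|f_N-f\|_2\to0$.*

There are two consequences. First, any radius $\delta=N^{-\beta}$ with $\frac12<\beta<\frac34$ beats SAA for all large $N$. This choice uses no information about the problem or the distribution.

Second, for $\delta=rN^{-1/2}$,

$$N^{4/3}\operatorname{VRS}(\delta)\longrightarrow A\Big(\frac{r^2}{4\kappa}\Big)^{1/3}-B\Big(\frac{r^2}{4\kappa}\Big)^{4/3}.$$

The limit is positive for all small $r>0$, and has infinite slope at $r=0$. For such $r$, the last sentence of the theorem shows that a gain of order $N^{-4/3}$ holds uniformly on a neighbourhood of $f$. By (4), SAA needs order $N^{2/3}$ extra observations to match it.

To see the mechanism, consider a point at signed distance $y$ from a facet $F$, on the side of piece $k$ when $y>0$. The maximizer in (5) gives that piece the weight

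$$p=\min\Big\{1,\max\Big\{0,\frac12+\frac{y}{t\alpha_F}\Big\}\Big\}.\tag{9}$$

The jump in the gradient thus becomes a ramp. Every facet contributes to the reduction in variance with the same sign.

The martingale constraint is what creates the ramp. The ordinary ball of order two leads to $\max_k\{\ell_k+t|a_k|^2/2\}$ in place of (5), which moves the kinks without rounding them. The ball of order one on $\mathbb R^m$ only adds a constant to the SAA objective (Esfahani and Kuhn 2018).

**Example 1 (newsvendor).** Let $c(x,\xi)=\max\{\pi(\xi-x),(1-\pi)(x-\xi)\}$, with the $\pi$-quantile $x^*$ interior to $X$ and $f(x^*)>0$. Then $\kappa=f(x^*)/24$, and the leading terms of (8) are

$$\frac{\tau}{12N}-\frac{f'(x^*)^2}{1152\,f(x^*)}\tau^4.$$

This agrees with the classical expansion for a quantile smoothed by a uniform kernel. For normal demand and $\pi=0.9$, the best gain is asymptotically about $1.06N^{-1/3}$ times the regret of SAA.

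The example also shows that some lower limit on $\delta$ is needed. Suppose the support lies in the interior of $X$. Fix $N$ and write $\pi N=j-1+\theta$, with $j$ an integer and $0<\theta<1$. SAA returns the order statistic $\xi_{(j)}$. For small $\delta$, (6) and (9) give

$$x_\delta=\xi_{(j)}+(\theta-\tfrac12)t,\qquad t=\delta\sqrt{N/(\theta(1-\theta))}.$$

The optimality conditions also give $|x_\delta-\xi_{(j)}|\le t/2$ for every sample, so we may differentiate under the expectation. Since $\mathbb E\,\bar c\,'(\xi_{(j)})=j/(N+1)-\pi$, the derivative of VRS at zero has the sign of $(\theta-\frac12)(\theta+\pi-1)$. For $\pi=0.9$ it is negative whenever $N\equiv7\pmod{10}$. The marginal value at a fixed sample size can therefore miss the gain in Theorem 1. □

## 4. Scenario splitting

Formula (5) involves all the pieces of $c$, of which there may be very many. A cheaper mechanism fixes a unit vector $e$ and confines the mean-zero displacement to the segment $[-\delta e,\delta e]$. When $c$ is convex in $\xi$, the worst case uses the endpoints (Madansky 1959), and DRO becomes

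$$\min_{x\in X}\ \frac1{2N}\sum_{i=1}^N\big[c(x,\xi_i+\delta e)+c(x,\xi_i-\delta e)\big].\tag{10}$$

For a two-stage problem this is an ordinary linear program with $2N$ scenarios. Write $u^{\otimes2}=uu^\top$ and define

$$\Gamma(x,s)=\mathbb E\,g(x,\xi+se),\qquad D_\delta=\tfrac14\,\mathbb E\big[g(x^*,\xi+\delta e)-g(x^*,\xi-\delta e)\big]^{\otimes2}.$$

**THEOREM 2.** *Let Assumption 2 hold, together with one of the following.*

*(i) Assumption 1 holds, and SP is regular with $L\neq\{0\}$.*

*(ii) $X$ is compact and convex, and $c$ is convex and Lipschitz in $x$, uniformly in $\xi$. SP has an interior solution $x^*$ with positive definite Hessian $H$. With $L=\mathbb R^n$, the function $\Gamma$ exists and is $C^2$ near $(x^*,0)$.*

*Put $b=\frac12\partial_s^2\Gamma(x^*,0)$. If $\delta\to0$ and $\delta\ge N^{-1/2+\varepsilon}$, then (10) has*

$$\operatorname{VRS}(\delta)=\frac{\operatorname{tr}(H^{-1}D_\delta)}{2N}-\frac{\delta^4}{2}b^\top H^{-1}b+o\Big(\frac\delta N+\delta^4\Big).\tag{11}$$

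*In case (i), with $\nu_F$ a unit normal to $F$,*

$$D_\delta=\frac\delta2\sum_Ff_F\,|\nu_F^\top e|\,d_Fd_F^\top+o(\delta).\tag{12}$$

In case (i), therefore, almost every direction $e$ gives a gain of order $N^{-4/3}$ when $\delta$ is a small multiple of $N^{-1/3}$. In case (ii) the same is true whenever $\operatorname{tr}D_\delta$ has order $\delta$. If instead $g$ is Lipschitz in $\xi$, then $D_\delta=O(\delta^2)$ and the effect disappears. This explains its absence from smooth models.

## 5. Limits on improvement

### 5.1. Phi-divergence

Reweighting the sample does not share the advantage of the mean-preserving sets. We show this for the modified $\chi^2$ set, which consists of the probability vectors $(w_i)$ on the sample with $N\sum_i(w_i-1/N)^2\le\delta^2$.

**PROPOSITION 4.** *Suppose SP is regular, $f$ has bounded support, and $\operatorname{Cov}(c(x^*,\xi),g(x^*,\xi))\ne0$. For every sequence $\delta\to0$, modified $\chi^2$ robustification has $\operatorname{VRS}(\delta)\le\tilde O(N^{-3/2})$.*

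### 5.2. Arbitrary decision rules

The rule that always returns $x^*$ is perfect at $f$, so a meaningful bound must allow the density to vary a little.

**THEOREM 3.** *Suppose SP is regular with $L\ne\{0\}$, and let $\eta>0$. There is a constant $K$ with the following property. For all large $N$ and every decision rule $\hat x$, there is a density $h$ with $\|h-f\|_2\le\eta$ under which*

$$\operatorname{Reg}(x_0)-\operatorname{Reg}(\hat x)\le KN^{-4/3}.$$

The rule may depend on $f$ and $\eta$. The proof uses the van Trees argument (Gill and Levit 1995), as in the second-order theory of distribution function estimation (Golubev and Levit 1996). Together, Theorems 1 and 3 show that the best guaranteed gain on a small neighbourhood of $f$ has exact order $N^{-4/3}$, and that robustification attains this order.

## 6. Conclusions and discussion

In a generic two-stage linear program with random right-hand side and a smooth density, a risk-neutral decision maker need not know the skewness or the tails of the distribution to benefit from robustness. Unless SAA is already exact with high probability, a mean-preserving adversary improves the decision for all large samples. The gain is a fraction of order $N^{-1/3}$ of the regret, compared with order $N^{-1}$ in the smooth expansions discussed in Section 1.

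The results are asymptotic, and the sample size at which improvement begins depends on the problem. The optimality statement is relative to the smoothness in Assumption 2, and does not exclude larger gains on smoother classes. Theorem 1 does not cover random technology matrices, although Theorem 2 applies to such problems when its hypotheses (ii) hold. The corresponding question for multistage policies is not settled here.

## Appendix 1: Proofs of propositions and theorems

We write $\lambda=(\log N)/N$ and $|u|_H^2=u^\top Hu$. The constant $K$ may change from line to line. Except in the first proof, we translate so that $x^*=0$. Let $\mathcal H(x)$ be the union of the hyperplanes $\{\xi:\ell_k(x,\xi)=\ell_l(x,\xi)\}$ over pairs with $a_k\ne a_l$, and let $\mathcal H=\mathcal H(0)$. Appendix 2 uses only property (a) and is independent of this appendix.

### Proof of Proposition 1

For each index set $I$, the set of $(x,\xi)$ at which all pieces in $I$ are active is a polyhedron that does not depend on $q$. Partition $X$ into finitely many relatively open polyhedra $\sigma$, so that the projection on $x$ of each such set either contains $\sigma$ or misses it.

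Fix $\sigma$, with direction space $L$. If $x,x'\in\sigma$ and $I$ is active at $(x,\xi)$, then all pieces in $I$ are active at some $(x',\xi')$. Hence $b_k^\top(x'-x)+a_k^\top(\xi'-\xi)$ is the same for all $k\in I$. Letting $x'-x$ run through a basis of $L$ defines $T_I$. So (a) holds throughout $\sigma$, and by Lemma 6 the function $\bar c$ is $C^2$ on $\sigma$.

Let $\Psi$ be the expected cost for $q=0$, extended by $+\infty$ outside $X$, and write $q=q_L+q_\perp$. A point $x\in\sigma$ is optimal exactly when $-q\in\partial\Psi(x)$. This requires $-q_L=\nabla_L\Psi(x)$.

By Sard's theorem, for almost every $q_L$ any such $x$ has a nonsingular Hessian. This gives (c), and by convexity $x$ is then determined by $q_L$. Now $\partial\Psi(x)=-q_L+Y$ for a convex set $Y\subset L^\perp$. Property (b) holds if $-q_\perp$ is interior to $Y$ in $L^\perp$, and the boundary of $Y$ has measure zero there. Fubini's theorem, applied for each $\sigma$, completes the proof. □

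### Proof of Lemma 1

Let $\mathcal B$ be the given ball shrunk by the factor $10\sqrt d$. The first two steps are of a familiar kind; compare Niemiro (1992) and Chen et al. (2026).

*Step 1: oscillation of subgradients.* For $z\in\mathcal B$ and $0<r\le\operatorname{diam}\mathcal B$, put

$$E_r=\sum_{j=1}^d\big[\varphi(z+2\sqrt d\,re_j,\xi)+\varphi(z-2\sqrt d\,re_j,\xi)-2\varphi(z,\xi)\big],$$

where the $e_j$ are the coordinate vectors. Subtract from $\varphi$ a supporting affine function at $z$. The result is nonnegative, and is at most $E_r$ on the convex hull of the points $z\pm2\sqrt d\,re_j$. That hull contains the ball of radius $2r$ about $z$. So the subgradients of the difference have norm at most $E_r/r$ on the ball of radius $r$.

Thus $\omega(z,r,\xi)=\min\{2K_0,2E_r/r\}$ bounds the distance between any two subgradients of $\varphi$ on the latter ball. Since $\nabla\Phi$ is Lipschitz,

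$$\mathbb E\,\omega(z,r,\xi)\le Kr.\tag{13}$$

Fix a measurable subgradient selection $g(z,\xi)$. Its mean is $\nabla\Phi(z)$, and by (13) it is almost surely the gradient at each fixed $z$.

*Step 2: concentration and stability.* Take a $1/N$-net of $\mathcal B$, of polynomial size and containing $z^\circ$. By (13), the bounded variable $g(z,\xi)-g(z',\xi)$ has second moment at most $K|z-z'|$. Apply Bernstein's inequality to these variables, to $g(z,\xi)$ and to $\omega(z,1/N,\xi)$, for all net points. The sample means of the last variables are then at most $K\lambda$, which allows us to pass from the net to all points and all subgradients.

We obtain an event $\mathcal E$, of probability at least $1-N^{-3}$, on which

$$|s-\nabla\Phi(z)|\le K\sqrt\lambda,\qquad |s-s'-\nabla\Phi(z)+\nabla\Phi(z')|\le K\big(\sqrt{\lambda|z-z'|}+\lambda\big)\tag{14}$$

for all $z,z'\in\mathcal B$ and all subgradients $s,s'$ of the sample average at these points. Strong convexity then gives

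$$|z-z'|\le K(|s-s'|+\lambda).\tag{15}$$

By the first bound in (14), $s^\top(z-z^\circ)>0$ on a sphere about $z^\circ$ whose radius is a large multiple of $\sqrt\lambda$. All minimizers lie inside that sphere.

Let $\tilde z=\hat z$ on $\mathcal E$, and $\tilde z=z^\circ$ otherwise. Define

$$\psi(z,\xi)=g(z,\xi)-g(z^\circ,\xi)-\nabla\Phi(z),\qquad Z=\frac1N\sum_ig(z^\circ,\xi_i),\qquad R=\frac1N\sum_i\psi(\tilde z,\xi_i).$$

Zero is a subgradient of the sample average at $\hat z$, so (14) gives, on $\mathcal E$,

$$\nabla\Phi(\tilde z)=-Z-R+O(\lambda),\qquad |Z|\le K\lambda^{1/2},\qquad |R|\le K\lambda^{3/4}.$$

All these variables are bounded off $\mathcal E$. Also $\mathbb EZ=0$ and $\mathbb EZZ^\top=V^\circ/N$. It remains to show that $\mathbb EZR^\top=O(\lambda^{3/2})$.

*Step 3: the cross term.* Fix $i$, and use primes for the sample in which $\xi_i$ is replaced by an independent copy. On $\mathcal E\cap\mathcal E'$, the original sample average has a subgradient of norm at most $2K_0/N$ at $\tilde z'$. Hence (15) gives $|\tilde z-\tilde z'|\le K\lambda$.

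The pair $(Z',\tilde z')$ is independent of $\xi_i$, and $\psi(z,\cdot)$ has mean zero for each $z$. Therefore

$$\mathbb E\,Z\psi(\tilde z,\xi_i)^\top=\mathbb E\,(Z-Z')\psi(\tilde z,\xi_i)^\top+\mathbb E\,Z'\big[\psi(\tilde z,\xi_i)-\psi(\tilde z',\xi_i)\big]^\top.$$

The two terms have norms at most

$$\frac KN\big(\mathbb E\,\omega(z^\circ,K\sqrt\lambda,\xi_i)+\sqrt\lambda\big)\quad\text{and}\quad K\sqrt\lambda\big(\mathbb E\,\omega(\tilde z',K\lambda,\xi_i)+\lambda\big)+KN^{-3}.$$

Both are $O(\lambda^{3/2})$ by (13), which we apply conditionally on $\tilde z'$ in the second term. Averaging over $i$ finishes the proof. □

If $\Phi$ also has a Lipschitz Hessian, equal to $H^\circ$ at $z^\circ$, then $\Delta=\tilde z-z^\circ$ satisfies $\nabla\Phi(\tilde z)=H^\circ\Delta+O(\lambda)$. In that case

$$\mathbb E\Delta=\tilde O(N^{-3/4}),\qquad \mathbb E\Delta\Delta^\top=\frac{(H^\circ)^{-1}V^\circ(H^\circ)^{-1}}N+\tilde O(N^{-3/2}).\tag{16}$$

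### Proof of Proposition 2

We first reduce the problems to the free subspace.

**LEMMA 2.** *If SP is regular, there are $\varepsilon_0>0$ and a weak neighbourhood $\mathcal U$ of $\mathbb P$ such that*

$$\mathbb E_{\mathbb Q}[c(u+w,\xi)-c(u,\xi)]\ge\tfrac12\gamma|w|\tag{17}$$

*whenever $\mathbb Q\in\mathcal U$, $u\in L$, $w\perp L$, $u+w\in X$ and $|u|,|w|\le\varepsilon_0$. If $\delta\to0$ and the sampling density tends to $f$ in $L^1$, then each of the sets $\mathcal P_\delta$ of Sections 3, 4 and 5.1 is contained in $\mathcal U$, except with exponentially small probability.*

*Proof.* On each component $O_j$ of $\mathbb R^m\setminus\mathcal H$, the active set $I_j$ at $0$ is constant. Its pieces share the same $a_k$, and hence, by (a), the same $b_k^\top u$ for $u\in L$.

Let $R_j$ be the open set of points of $O_j$ at distance more than $\rho$ from $\mathcal H$. On $R_j$ the other pieces lie below the maximum by a fixed margin. So for small $u$ and $w$,

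$$c(u+w,\xi)-c(u,\xi)=\max_{k\in I_j}b_k^\top w\qquad(\xi\in R_j).$$

Everywhere this difference is at most $K|w|$ in absolute value. By (a), $w$ is a feasible direction, and (b) says that $\sum_j\mathbb P(O_j)\max_{k\in I_j}b_k^\top w\ge\gamma|w|$. Thus (17) holds if $\rho$ and $\eta$ are small and $\mathbb Q(R_j)>\mathbb P(R_j)-\eta$ for all $j$. These inequalities define $\mathcal U$.

Choose compact sets $R'_j\subset R_j$ with $\mathbb P(R_j')>\mathbb P(R_j)-\eta/3$. By Hoeffding's inequality, $\mathbb P_0(R_j')>\mathbb P(R_j)-2\eta/3$ except with exponentially small probability. A displacement of root mean square at most $\delta$ carries only $O(\delta^2)$ mass from $R_j'$ out of $R_j$. A $\chi^2$ reweighting changes probabilities by at most $\delta$. □

Inequality (17) passes to the supremum over $\mathbb Q\in\mathcal P_\delta$. If $L=\{0\}$, it makes $0$ the unique minimizer, which proves the first assertion.

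In general, suppose the minimizers of the robust objective on $X\cap L$ are all within $o(1)$ of $0$. By (17) they are local, and hence global, minimizers on $X$. There are no others, since a segment of minimizers leaving $L$ would contradict (17). The same reasoning applies to the true objective under any density close to $f$ in $L^1$. *We therefore work on $L$ in the remaining proofs.* In each application below, the minimizers on $L$ are within $o(1)$ of $0$ with probability $1-O(N^{-3})$.

By Lemma 6, $\bar c$ has bounded third derivatives on $L$ near $0$. Apply Lemma 1 to $\varphi=c$. Taylor's theorem and (16) give (4). The exceptional event contributes $O(N^{-3})$, because the excess cost is bounded on $X$. □

The same Taylor expansion gives a comparison formula that we use twice.

**LEMMA 3.** *Let $\bar c$ have bounded third derivatives on $L$ near its minimizer $x^*$, and let (4) hold. Let $t\to0$ with $t\ge N^{-1/2+\varepsilon}$. Suppose a rule equals $x^\circ+\Delta\in L$ with probability $1-O(N^{-3})$, where $x^\circ=x^*+O(t^2)$ is deterministic, $|\Delta|\le K\sqrt\lambda$, and*

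$$\mathbb E\Delta=o(\sqrt{t/N}),\qquad \mathbb E\Delta\Delta^\top=H^{-1}V^\circ H^{-1}/N+o(t/N).$$

*Then its gain over SAA is*

$$\frac{\operatorname{tr}(H^{-1}(V-V^\circ))}{2N}-\frac12|x^\circ-x^*|_H^2+o\Big(\frac tN+t^4\Big).\tag{18}$$

*Proof.* The regret is $\frac12\mathbb E|x^\circ-x^*+\Delta|_H^2+O(t^6+\lambda^{3/2})$. The cross term in the square is $o(t^2\sqrt{t/N})=o(t^4+t/N)$. Subtract from (4), noting that $\tilde O(N^{-3/2})=o(t/N)$. □

### Proof of Proposition 3

Given a feasible $\zeta$, let $k$ be an index active at $(x,\xi_i+\zeta)$. Let $p_i$ be its conditional law given $i$, and put $\bar a_i=\sum_kp_{ik}a_k$. Since $\mathbb E\,a_k^\top\zeta=\mathbb E\,(a_k-\bar a_i)^\top\zeta$, the Cauchy–Schwarz inequality bounds the expected cost by

$$\frac1N\sum_{i,k}p_{ik}\ell_k(x,\xi_i)+\delta\Big(\frac1N\sum_i\operatorname{Var}_{p_i}(a)\Big)^{1/2}.$$

Conversely, given any $(p_i)$, draw $k$ from $p_i$ and take $\zeta$ to be a suitable constant multiple of $a_k-\bar a_i$. Since $c\ge\ell_k$, this achieves at least the displayed value.

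Now use $\delta\sqrt v=\inf_{t>0}\{\delta^2/(2t)+tv/2\}$. The resulting expression is convex in $t$ and concave in $(p_i)$, which ranges over a compact convex set. The minimax theorem gives (6). □

### Proof of Theorem 1

We allow the density $f_N$ from the start, and use the functions $C,G,M,\Sigma$ of Lemma 6 for this density. The true problem has a solution $x_N^*\to0$ in $L$, with Hessian $H_N\to H$ and gradient covariance $V_N=\Sigma(x_N^*,0)$. The constants in Lemma 1 are uniform, so (4) holds with $H_N$ and $V_N$.

By Proposition 3, DRO is the sample average problem in $z=(x,t)$ for the convex function

$$\varphi(z,\xi)=c_t(x,\xi)+\frac{\delta^2}{2t}.$$

The infimum over $t$ is attained because the $a_k$ are not all equal. The mean of $\varphi$ is $\Phi=C+2\kappa\tau^3/t$.

*The population solution.* Consider the ball of radius $\tau/2$ about $(x_N^*,\tau)$. On this ball the second derivative of $2\kappa\tau^3/t$ is bounded above and away from zero. By Lemma 6, $\nabla C$ is Lipschitz, $\nabla_xG=H+o(1)$, and the mixed derivatives of $C$ are $O(\tau)$. Also $C$ is convex in $t$. Thus $\Phi$ is strongly convex with Lipschitz gradient, uniformly in $N$.

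At the centre, (22) gives $\nabla_x\Phi=O(\tau^2)$ and $\partial_t\Phi=M-2\kappa\tau=o(\tau)$. Hence $\Phi$ has a minimizer $z^\circ=(x^\circ,t^\circ)$ within $o(\tau)$ of the centre. From $G(z^\circ)=0$ and Lemma 6,

$$x^\circ=x_N^*-\tau^2H^{-1}\nabla\kappa+o(\tau^2),$$

$$H^\circ:=\nabla_xG(z^\circ)=H_N+o(\tau),\qquad \Sigma(z^\circ)=V_N-\tau D+o(\tau).$$

*The sample solution.* Lemma 1 applies on the ball of radius $\tau/4$ about $z^\circ$, because $\tau$ is at least a constant multiple of $N^{-1/2+2\varepsilon/3}$. Write $\tilde z-z^\circ=(\Delta_x,\Delta_t)$. Strong convexity and (3) give $\mathbb E|\Delta_x|^2=O(1/N)$.

The variable $\partial_tc_t$ is bounded and nonnegative, and at $z^\circ$ its mean is $M=O(\tau)$. Its variance is therefore $O(\tau)$, and (3) gives $\mathbb E(\partial_t\Phi(\tilde z))^2=O(\tau/N)$. Strong convexity in $t$ and the bound on the mixed derivatives give

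$$|\Delta_t|\le K|\partial_t\Phi(\tilde z)|+K\tau|\Delta_x|.$$

So $\mathbb E\Delta_t^2=O(\tau/N)$. In the $x$ coordinates,

$$\nabla_x\Phi(\tilde z)=H^\circ\Delta_x+O(|\Delta_x|^2+\tau|\Delta_t|).$$

The remainder has root mean square $O(\lambda+\tau^{3/2}N^{-1/2})=o(\tau N^{-1/2})$. Using (3) once more,

$$\mathbb E\Delta_x=o(\sqrt{\tau/N}),\qquad \mathbb E\Delta_x\Delta_x^\top=\frac{H_N^{-1}(V_N-\tau D)H_N^{-1}}N+o(\tau/N).$$

Lemma 3, with $x_N^*,H_N,V_N$ in place of $x^*,H,V$, now gives (8). Finally, (7) shows that $\alpha_{\min}^2H\preceq6D\preceq\alpha_{\max}^2H$, which gives the bounds on $A$. □

### Proof of Theorem 2

In case (i), formula (20) with $h=f(\cdot-se)$ shows that $\Gamma$ is $C^2$ near $(0,0)$. In case (ii), (4) follows directly from (16). We can therefore treat the two cases together.

Take $\varphi(x,\xi)=\frac12[c(x,\xi+\delta e)+c(x,\xi-\delta e)]$, so that $\nabla\Phi(x)=\frac12[\Gamma(x,\delta)+\Gamma(x,-\delta)]$. By Taylor's theorem,

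$$\nabla\Phi(0)=\delta^2b+o(\delta^2),\qquad \nabla^2\Phi(x)=\nabla^2\bar c(x)+o(\delta),$$

the latter uniformly near $0$. Hence $\Phi$ is minimized at $x^\circ=-\delta^2H^{-1}b+o(\delta^2)$, where its Hessian is $H+o(\delta)$.

Let $g_\pm=g(0,\xi\pm\delta e)$. By (13), replacing $x^\circ$ by $0$ changes the second moment of $\nabla\varphi$ by $O(\delta^2)$. Thus

$$V^\circ=\mathbb E\Big(\frac{g_++g_-}2\Big)^{\otimes2}+O(\delta^2)=\frac{\mathbb Eg_+^{\otimes2}+\mathbb Eg_-^{\otimes2}}2-D_\delta+O(\delta^2).$$

The average of the two densities $f(\cdot\pm\delta e)$ differs from $f$ by at most $K\delta^2\|f\|_2$ in $L^1$. So $V^\circ=V-D_\delta+O(\delta^2)$, and (11) follows from (16) and Lemma 3.

In case (i), near a facet $F$ the difference $g_+-g_-$ equals $\pm d_F$ on a slab of width $2\delta|\nu_F^\top e|$, and vanishes outside it. Lemma 5 gives (12). □

### Proof of Proposition 4

Let $y=\operatorname{Cov}(c(0,\xi),g(0,\xi))/\operatorname{sd}(c(0,\xi))\ne0$. The statements about the sample below hold with probability $1-O(N^{-3})$, for $x$ in a small fixed ball about $0$.

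The costs are bounded, and their sample standard deviation is bounded away from zero. So for small $\delta$ the worst-case weights are $w_i=(1+\delta u_i)/N$, where the $u_i$ are the standardized sample costs. Each subgradient of the robust objective therefore has the form $s+\delta Y$, where

$$s=\frac1N\sum_ig_i,\qquad Y=\frac1N\sum_iu_ig_i,\qquad g_i\in\partial_xc(x,\xi_i).$$

We have $c(x,\xi_i)=c(0,\xi_i)+O(|x|)$, and $g_i=g(0,\xi_i)$ unless $\xi_i$ is within $K|x|$ of $\mathcal H$. By (19) and the Dvoretzky–Kiefer–Wolfowitz inequality, the fraction of such points is $O(|x|+\sqrt\lambda)$, uniformly in $x$. With Hoeffding's inequality this gives $Y=y+O(|x|+\sqrt\lambda)$. By (14),

$$s+\delta Y=Hx+\delta y+O(|x|^2+\delta|x|+\sqrt\lambda).$$

Convexity now gives $x_\delta=-\delta H^{-1}y+O(\delta^2+\sqrt\lambda)$. If $\delta\ge\sqrt\lambda\log N$, the regret is of order at least $\delta^2$, and VRS is negative for large $N$.

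Otherwise apply Lemma 1 to $\varphi=c+\delta y^\top x$. Its population minimizer is $x^\circ=O(\delta)$. Let $x^\circ+\Delta$ be the statistic that the lemma supplies. At $x_\delta$ the sample average of $\varphi$ has the subgradient $\delta(y-Y)=\tilde O(1/N)$. By (15), $x_\delta=x^\circ+\Delta+\tilde O(1/N)$. Consequently

$$\operatorname{Reg}(x_\delta)\ge\tfrac12\operatorname{tr}(H\operatorname{Cov}\Delta)-\tilde O(N^{-3/2}).$$

In (16) we have $H^\circ=H+O(\delta)$ and $V^\circ=V+O(\delta)$. Comparison with (4) completes the proof. □

### Proof of Theorem 3

Put $\rho=N^{-1/3}$ and $v=\operatorname{tr}(H^{-1}V)$.

*A family of nearby densities.* Convolve $g(0,\cdot)$ with a smooth probability kernel scaled to have radius $\rho$, and subtract the mean under $f$. Call the result $s$. The function $g(0,\cdot)$ is bounded, has mean zero, and is locally constant off $\mathcal H$. So $s$ is bounded, and its derivatives of order $j\ge1$ are $O(\rho^{-j})$ and vanish at distance more than $\rho$ from $\mathcal H$. By (19),

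$$\mathbb E|s-g(0,\cdot)|=O(\rho),\qquad \|sf\|_1=O(1),\qquad \|sf\|_2=O(1/\rho).$$

For a small fixed $\eta'$, the functions $f_\theta=(1+\theta^\top s)f$, with $\theta\in L$ and $|\theta|\le\eta'\rho$, are thus densities satisfying $\|f_\theta-f\|_2\le\eta$.

Under $f_\theta$ the expected cost $\bar c_\theta$ has gradient $\nabla\bar c(x)+\mathbb E[g(x,\xi)s(\xi)^\top]\theta$ on $L$. By Lemma 6(i), its Hessian is $H+O(|x|+\rho)$, and the matrix multiplying $\theta$ is $V+O(|x|+\rho)$. The implicit function theorem and Lemma 2 show that its minimizer on $X$ lies in $L$ and satisfies

$$x^*(\theta)=O(\rho),\qquad \nabla_\theta x^*(\theta)=-H^{-1}V+O(\rho).$$

The norms $\|f_\theta\|_2$ are bounded, so (4) holds uniformly in $\theta$. It gives $\operatorname{Reg}(x_0)=v/(2N)+O(\rho/N)$. If $v=0$ there is nothing more to prove, so assume $v>0$.

*Reduction to quadratic loss.* Fix $K_1$ such that the ball $\{u\in L:|u|_H\le K_1\rho\}$ contains every $x^*(\theta)$. For $x=u+w\in X$, with $u\in L$ and $w\perp L$, let $\tilde x$ be the projection of $u$ on this ball in the norm $|\cdot|_H$. We claim that

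$$\bar c_\theta(x)-\min_X\bar c_\theta\ge(\tfrac12-K\rho)\,|\tilde x-x^*(\theta)|_H^2.$$

If $|u|_H\le4K_1\rho$ and $|w|\le\varepsilon_0$, this follows from (17) and Taylor's theorem. Otherwise the segment from $x^*(\theta)$ to $x$ crosses the boundary of that region. The excess cost there, and hence at $x$, is at least

$$\min\{(\tfrac12-K\rho)(3K_1\rho)^2,\ \gamma\varepsilon_0/2\}.$$

For large $N$ this exceeds $\frac12(2K_1\rho)^2$, which proves the claim.

*The information bound.* Fix a smooth prior density with finite Fisher information, supported in the unit ball of $L$, and scale it to a prior $\mu$ on $|\theta|\le\eta'\rho$. Let

$$\Lambda=\nabla_\theta\log\Big(\mu(\theta)\prod_if_\theta(\xi_i)\Big),$$

and form $\tilde x$ from the given rule. Under the joint law of $(\theta,S)$, integration by parts in $\theta$ gives

$$\mathbb E\,(\tilde x-x^*(\theta))^\top\Lambda=\mathbb E\operatorname{div}x^*(\theta)=-v+O(\rho).$$

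The scores of the prior and of the observations are uncorrelated, and $\rho^{-2}=N\rho$. Hence

$$\mathbb E\,\Lambda^\top H^{-1}\Lambda=N(v+O(\rho))+O(\rho^{-2})=N(v+O(\rho)).$$

By the Cauchy–Schwarz inequality, $\mathbb E|\tilde x-x^*(\theta)|_H^2\ge v/N-O(\rho/N)$. So for some $\theta$ the rule has regret at least $v/(2N)-O(\rho/N)$. Since $\rho/N=N^{-4/3}$, the theorem follows. □

## Appendix 2: Integrals near the kinks

Here the origin is any point with property (a), the variable $x$ ranges over $L$, and derivatives in $x$ are taken along $L$. Write $g_t=\nabla_xc_t$ and $v_t=\partial_tc_t$ for $t>0$, and $g_0=g$, which is defined for almost every $\xi$. Integration along normal lines shows that, for any slab of width $w$,

$$\int_{\text{slab}}|h|\le Kw\|h\|_1.\tag{19}$$

The first lemma shows that a change in $x$ can be transferred to the density.

**LEMMA 4.** *The following statements hold for all sufficiently small $|x|$ and $t$.*

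*(i) For $t>0$, the functions $g_t$ and $v_t$ exist and are bounded. They are locally Lipschitz in $(x,t)$ with constant $K/t$. At distance more than $Kt$ from $\mathcal H(x)$ they are locally constant, and equal $g_0$ and $0$ respectively.*

*(ii) There is a smooth partition of unity $(\chi_I)$ with bounded derivatives such that, for integrable $h$ and for $\psi=g_t$, $g_t^{\otimes2}$ (with $t\ge0$) or $v_t$,*

$$\int\psi(x,\xi)h(\xi)\,d\xi=\int\psi(0,\xi)h_x(\xi)\,d\xi,\qquad h_x(\xi)=\sum_I(\chi_Ih)(\xi+T_Ix).\tag{20}$$

*Proof.* Let $r_k(\xi)=c(0,\xi)-\ell_k(0,\xi)$. For any set of indices, the largest of the corresponding $r_k$ is a nonnegative polyhedral function, and so attains its infimum. There are finitely many such sets. Hence there is $\eta>0$ such that, for every $\xi$, the set $\{k:r_k(\xi)\le\eta\}$ is contained in an active set at $0$.

The sets $\{\xi:r_k(\xi)>\eta\text{ for all }k\notin I\}$, with $I$ active, therefore cover $\mathbb R^m$. Make them disjoint and mollify their indicators at a small fixed scale. This gives functions $\chi_I$ such that $r_k>\eta/2$ on the support of $\chi_I$ for all $k\notin I$.

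The optimality conditions in (5) show that $p_k>0$ implies $\ell_k\ge c-Kt$. So on a fixed neighbourhood of the support of $\chi_I$, and for small $x$ and $t$, only pieces in $I$ receive weight.

Let $\xi_I$ be a point at which $I$ is active. By (a), the projection of $b_k$ on $L$ is $e_I-T_I^\top a_k$ for $k\in I$, where $e_I$ does not depend on $k$. On the neighbourhood just described,

$$c_t(x,\xi)=c(0,\xi_I)+e_I^\top x+\max_a\big\{a^\top(\xi-\xi_I-T_Ix)+t\,Q_I(a)\big\}.$$

Here $a$ ranges over the convex hull of $\{a_k:k\in I\}$, and $Q_I(a)$ is half the largest variance of a distribution on these points with mean $a$.

The function $Q_I(a)+|a|^2/2$ is concave and polyhedral. So $Q_I$ is Lipschitz and strongly concave. For $t>0$ the maximizer $a$ is therefore unique, and locally Lipschitz in $(x,\xi,t)$ with constant $K/t$. Moreover $g_t=e_I-T_I^\top a$ and $v_t=Q_I(a)$. At distance more than $Kt$ from $\mathcal H(x)$, all pieces receiving weight have the same $a_k$. This proves (i).

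The maximizer depends on $(x,\xi)$ only through $\xi-T_Ix$, and for $t=0$ it is unique almost everywhere. A translation of the variable of integration in each term of the partition gives (20). □

**LEMMA 5.** *Let the functions $\psi_t$ be uniformly bounded and vanish at distance more than $Kt$ from $\mathcal H$. For each point $\xi$ lying on exactly one hyperplane of $\mathcal H$, with unit normal $\nu$, suppose that for almost every $s$, as $t\to0$, $\psi_t(\xi+ts\nu)$ tends to $\Psi_F(s)$ if $\xi$ lies in a facet $F$, and to zero otherwise. If $\|h^{(t)}-h\|_1\to0$, then*

$$\frac1t\int\psi_th^{(t)}\longrightarrow\sum_F\Big(\int\Psi_F(s)\,ds\Big)\int_Fh.\tag{21}$$

*Proof.* First let $h^{(t)}=h$ be smooth with compact support. Within the support, the slabs around distinct hyperplanes overlap in volume $O(t^2)$. Dominated convergence on each slab gives (21). By (19) and the corresponding bound for integrals over hyperplanes, both sides of (21) are linear functionals bounded uniformly in the norm $\|\cdot\|_1$. Smooth functions of compact support are dense in this norm, so the general case follows. □

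For a function $h$, let $G(x,t)$, $M(x,t)$ and $\Sigma(x,t)$ be the integrals of $g_t$, $v_t$ and $g_t^{\otimes2}$ against $h$. Let $C(x,t)$ be the integral of $c_t(x,\xi)-c(0,\xi)$, so that $\nabla C=(G,M)$.

**LEMMA 6.** *(i) For small $|x|$ and $t\ge0$, and for $j\le2$, the derivatives of $G$ and $\Sigma$ of order $j$ in $x$ are continuous in $x$ and bounded by $K\|h\|_j$. For $t>0$, $\nabla C$ is Lipschitz with constant $K\|h\|_1$, and $|\nabla_xM|=|\partial_tG|\le Kt\|h\|_2$.*

*(ii) As $x\to0$, $t\to0$ and $\|h-f\|_2\to0$,*

$$\begin{aligned}
M(x,t)&=2\kappa t+o(t), & G(x,t)-G(x,0)&=t^2\nabla\kappa+o(t^2),\\
\nabla_xG(x,t)-\nabla_xG(x,0)&=o(t), & \Sigma(x,t)-\Sigma(x,0)&=-tD+o(t).
\end{aligned}\tag{22}$$

*(iii) For $h=f$, the Hessian $\nabla_xG(0,0)$ is the matrix $H$ in (7).*

*Proof.* (i) The bounds on derivatives in $x$ follow by differentiating $h_x$ in (20), since translation is continuous in $L^1$. By Lemma 4(i), the gradient of $c_t$ varies at rate at most $K/t$, and only for $\xi$ in slabs of width $O(t)$. With (19) this makes $\nabla C$ Lipschitz. Next,

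$$\nabla_xM=\int v_t(0,\xi)\nabla_xh_x(\xi)\,d\xi,$$

which is at most $Kt\|h\|_2$ by (19). Finally, $G(x,t)-G(x,0)=\int_0^t\nabla_xM(x,s)\,ds$.

(ii) At a point of a facet $F$ lying on just one hyperplane of $\mathcal H$, every active piece is, on $L\times\mathbb R^m$, a convex combination of the two adjacent pieces $k$ and $l$. Replacing an intermediate piece by this mixture increases the variance in (5). So only $k$ and $l$ need be used, and maximizing a quadratic gives (9).

With $b_l$ projected on $L$, we then have $g_t=b_l+pd_F$ and $v_t=\frac12\alpha_F^2p(1-p)$. Along a normal line,

$$\int p(1-p)\,dy=\frac{t\alpha_F}6,\qquad \int(p-\mathbf 1_{y>0})\,dy=0.$$

It follows that

$$\int v_t\,dy=\frac{t\alpha_F^3}{12},\qquad \int\big(g_t^{\otimes2}-g_0^{\otimes2}\big)\,dy=-\frac{t\alpha_F}6d_Fd_F^\top.$$

Since $h_x\to f$ in $\|\cdot\|_1$, (20) and Lemma 5 give the expansions of $M$ and $\Sigma$.

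Now take $h=f$ and a fixed small $x$. The same argument gives

$$\lim_{t\to0}\frac{M(x,t)}{2t}=\frac1{24}\sum_F\alpha_F^3\int_Ff_x.$$

Property (a) also holds at $x$, because each active set there is contained in one at $0$. Computing the limit with $x$ as base point identifies it as $\kappa(x)$. The displayed formula shows that $\kappa$ is differentiable.

Apply Lemma 5 to $v_t$ and $\nabla_xh_x$, which converges in $\|\cdot\|_1$. This gives $\nabla_xM=2t\nabla\kappa+o(t)$. Also $\nabla_x^2M=\int v_t\nabla_x^2h_x\to0$, because $v_t$ is bounded and tends to zero almost everywhere, while $\nabla_x^2h_x$ converges in $L^1$. Integrating these two statements in $t$ gives the expansions of $G$ and $\nabla_xG$.

(iii) For $t>0$, the function $g_t$ is locally a Lipschitz function of $\xi-T_Ix$, so $\nabla_xG(0,t)=\mathbb E\nabla_xg_t(0,\xi)$. The functions $t\nabla_xg_t$ are uniformly bounded. Near $F$ they equal $d_Fd_F^\top/\alpha_F^2$ on a slab of width $t\alpha_F$, and vanish outside it. By Lemma 5,

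$$\nabla_xG(0,t)\to\sum_F\frac{f_F}{\alpha_F}d_Fd_F^\top,$$

and by (ii) this limit is $\nabla_xG(0,0)$. □
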